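# Sharing Variables Between Cliques: Tight Worst-Case Bounds for Exact Reductions of Locally Complete Binary MRF's

Claude

*Autonomous unpublished manuscript*

**Abstract**—Higher-order binary Markov Random Fields are often minimized by adding variables until the energy is quadratic. Fix, Gruber, Boros and Zabih reduce a locally complete energy with $n$ variables and $t$ terms using $n+O(t)$ new variables and at most $n$ non-submodular terms. We determine how far the number of variables can be lowered when all maximal terms have degree $d$. For every such energy $n+O(t/2^{d/2})$ new variables suffice, with the same non-submodular terms and the same roof dual as in their reduction. In the worst case the total size is optimal up to a constant factor. Images allow a further saving. If the cliques are the $k\times k$ windows of an image with sides at least $20k$, and $d=k^2$, the worst-case total number of variables is $\Theta(n2^{d/2}/\sqrt d)$. This beats every clique-by-clique reduction by a factor of order $\sqrt d$. The construction uses a Hamming code to share parity variables between windows, and still has at most $n$ non-submodular terms, although their weight may be larger. Almost every real-valued fusion move attains this worst case under a fields of experts prior, provided the expert weights are positive and some filter has no zero entry. All our lower bounds concern exact reductions with real coefficients.

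## 1 Introduction

Graph cut methods such as QPBO [8] accept only quadratic energies. To use them with a higher-order prior such as fields of experts (FoE) [9], one first applies a *reduction*, which writes the energy as the minimum of a quadratic function over some new variables. The number of variables determines the number of nodes in the flow network.

Fix et al. [1] argued that a reduction should exploit the hypergraph of the energy instead of treating each term alone. They also observed that the hypergraphs arising in vision are often *locally complete*: a constant fraction of the subsets of terms are themselves terms. For such energies they spend a constant number of new variables per term. This leaves open how much the hypergraph can save, both in general and on their benchmark of FoE fusion moves.

We answer both questions up to constant factors, for cliques of a common size $d$. Local completeness alone saves a factor of order $2^{d/2}$ per term, and in the worst case no more. The overlap between the windows of an image saves another factor of order $\sqrt d$, and again no more. Figure 1 lists the bounds.

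Section 2 reviews earlier work. Section 3 gives the reduction for arbitrary locally complete hypergraphs, and section 4 a lower bound that accounts for the overlap between cliques. Section 5 gives the reduction for sliding windows and shows that it meets this bound. Section 6 treats fusion moves, and section 7 evaluates the bounds for a common window size.

| | Total variables | Total terms | Non-submodular terms | Non-submodular weight |
|---|---|---|---|---|
| *Any cliques of size $d$* | | | | |
| Fix et al. [1] | $O(n+t)$ | $O(n+td)$ | $n$ | $(d-1)W$ |
| Clique by clique [3] | $O(n+N2^{d/2})$ | $O(N2^d)$ | – | – |
| Theorem 3.2 | $O(n+t/2^{d/2})$ | $O(n+t)$ | $n$ | $(d-1)W$ |
| Worst case (corollary 4.2) | $\Omega(n+t/2^{d/2})$ | $\Omega(n+t)$ | – | – |
| *Square windows, $t=\Theta(n2^d)$* | | | | |
| Theorem 5.4, upper bound | $O(n2^{d/2}/\sqrt d)$ | $O(t)$ | $n$ | $O(d^{2.6}\lVert f\rVert)$ |
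| Theorem 5.4, worst case | $\Omega(n2^{d/2}/\sqrt d)$ | $\Omega(t)$ | – | – |

Fig. 1. Exact reductions of a locally complete energy with $n$ variables, $t$ terms and $N$ cliques. $W$ is the total weight of the positive nonlinear terms, and $\lVert f\rVert$ is the total absolute weight of all nonlinear terms. In the last two rows each side of the image is at least 20 window widths. A dash means that no claim is made.

## 2 Related Work

### 2.1 Reductions and roof duality

Write $x^S=\prod_{i\in S}x_i$, and let $f(x)=\sum_S\alpha_Sx^S$ be a function on $\{0,1\}^n$. A *quadratization* of $f$ is a quadratic polynomial $g$ with

$$f(x)=\min_{z\in\{0,1\}^m}g(x,z)\quad\text{for all }x.$$

We write $\mathrm{aux}(f)$ for the least possible $m$. A quadratic term is *non-submodular* if its coefficient is positive. A negative term can be reduced without creating any non-submodular term [6]:

$$-x^S=\min_{z\in\{0,1\}}z\Big(|S|-1-\sum_{i\in S}x_i\Big).\tag{1}$$

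QPBO computes the *roof dual* of a quadratic function [7]. This is the minimum, over variables in $[0,1]$, of the relaxation that replaces a product $uv$ by $\min(u,v)$ in a negative term and by $\max(0,u+v-1)$ in a positive term.

### 2.2 Local completeness

Throughout, we fix a family of *cliques*, each a set of $d\ge3$ variables. Let $\mathcal F$ be the family of all subsets of cliques, and let $T=|\mathcal F|$. We say $f$ is *supported on the cliques* if all its terms belong to $\mathcal F$.

Suppose that $f$ has $t$ terms, that its maximal terms all have degree $d$, and that we take these as the cliques. Then $f$ has *local completeness $c$* in the sense of [1] when $t\ge cT$. For constant $c$, our bounds in terms of $T$ are therefore bounds in terms of $t$.

### 2.3 Reduction techniques

#### 2.3.1 Term by term

Ishikawa [2] reduces a positive term of degree $d$ with $\lfloor(d-1)/2\rfloor$ new variables. Boros, Crama and Rodríguez-Heck [4] lowered this to $\lceil\log_2d\rceil-1$. Any such method needs at least one variable for each higher-order term.

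#### 2.3.2 Splitting off a common variable

The first step of [1] (see also [5]) runs through $i=1,\dots,n$. At stage $i$ it collects the positive nonlinear terms $\alpha_Sx^S$ containing $x_i$, of total weight $\mu_i$. It replaces them by

$$\mu_ix_iy_i+\sum_S\alpha_S(1-y_i)x^{S\setminus\{i\}},$$

where $y_i$ is a new variable. Let $\tilde x^S$ denote $x^S$ with its first variable $x_i$ replaced by $y_i$. The outcome, proved in [1], is

$$f(x)=\min_y\Big[\sum_i\mu_ix_iy_i+h(x,y)\Big],\qquad \mu_i\ge0,\quad\sum_i\mu_i\le(d-1)W,\tag{2}$$

where each nonlinear term of $h$ is a negative multiple of $x^S$ or $\tilde x^S$ for some $S\in\mathcal F$. The second step of [1] applies (1) to every higher-order term of $h$.

#### 2.3.3 Pairwise covers

The closest work to ours is that of Anthony, Boros, Crama and Gruber [3]. They build quadratizations from *pairwise covers*, which are families of sets such that each term is the union of two members. They show that every function of $d$ variables can be reduced with $O(2^{d/2})$ new variables, and that almost every one needs $\Omega(2^{d/2})$. Covers of a full power set are also studied in [11].

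Applied to each of $N$ cliques, their construction uses $O(N2^{d/2})$ variables. This can exceed $t$ when the cliques overlap heavily. Their dimension count, applied to the whole energy, gives a lower bound of only $\Omega(\sqrt t)$ variables in total.

### 2.4 Tools from circuit complexity

Our lower bound starts from the observation of [3] that a quadratization places $f$ in the span of the pairwise products of a few Boolean functions. We then compare the dimensions of spaces of long products. That technique is due to Shoup and Smolensky [12]; see also [13], [14]. Covering the cube with a Hamming code, to gain a factor polynomial in the dimension, goes back to Lupanov's work on formula synthesis (see [15, ch. 4]). Representing a wire by two complementary variables is also standard.

## 3 Reducing Locally Complete Energies

We cut each clique into a first and a second half, and give variables only to subsets of halves. The difficulty is to bound the number of these subsets in terms of $T$ when the cliques overlap arbitrarily.

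List every set in increasing order. For $S\in\mathcal F$, let $\mathrm{ext}(S)$ be the number of members of $\mathcal F$ that have $S$ as an initial segment, counting $S$ itself.

**Lemma 3.1:** For every $L\ge1$, at most $2T/L$ sets $S\in\mathcal F$ have $\mathrm{ext}(S)\ge L$.

*Proof:* Let $S$ be a proper initial segment of $S'\in\mathcal F$, and let $i=\min(S'\setminus S)$. Every member of $\mathcal F$ that begins with $S'$ also begins with $S$ and contains $i$. Deleting $i$ maps these members injectively to members of $\mathcal F$ that begin with $S$ and omit $i$. Hence $\mathrm{ext}(S)\ge2\,\mathrm{ext}(S')$.

Fix $j\ge0$, and consider the sets with $2^jL\le\mathrm{ext}(S)<2^{j+1}L$. None is a proper initial segment of another, so no member of $\mathcal F$ begins with two of them. There are thus at most $T/(2^jL)$ such sets. Summing over $j$ gives the bound. □

**Theorem 3.2:** Every $f$ supported on cliques of size $d$ has a quadratization with at most $n+6T/2^{d/2}$ new variables and $O(n+T)$ terms. Its only non-submodular terms are the terms $\mu_ix_iy_i$ of (2).

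*Proof:* Split each clique $C$ into its first $\lfloor d/2\rfloor$ variables $C^-$ and its last $\lceil d/2\rceil$ variables $C^+$. Let $\mathcal A$ consist of all subsets of the sets $C^-$, and $\mathcal B$ of all subsets of the sets $C^+$.

A set $A\subseteq C^-$ is an initial segment of $A\cup B$ for every $B\subseteq C^+$. Applying lemma 3.1, first in the given order and then in the reverse order, we obtain

$$|\mathcal A|\le2T/2^{\lceil d/2\rceil},\qquad|\mathcal B|\le2T/2^{\lfloor d/2\rfloor}.$$

In particular $2|\mathcal A|+|\mathcal B|\le6T/2^{d/2}$.

Let $\mathcal M$ consist of the single variables $x_i,y_i$, together with the monomials $x^A$, $\tilde x^A$ and $x^B$ for nonempty $A\in\mathcal A$ and $B\in\mathcal B$. If $S\subseteq C$ and $|S|\ge2$, then each of $x^S$ and $\tilde x^S$ is a product of two members of $\mathcal M$ of smaller degree:

- if $S$ meets both halves of $C$, split it between the halves;
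- if $S\subseteq C^-$, split off its last variable;
- if $S\subseteq C^+$, split off its first variable.

Give each $p\in\mathcal M$ of degree at least 2 a new variable $z_p$, and fix such a factorization $p=p'p''$. When $p$ is a single variable, let $z_p$ mean $p$.

Now take $h$ from (2), and let $\Lambda$ be the total absolute weight of its nonlinear terms. Write each nonlinear term as $-\beta pq$ with $p,q\in\mathcal M$, and replace it by $-\beta z_pz_q$. For each new variable add the nonnegative penalty

$$\Lambda z_p(2-z_{p'}-z_{p''}).$$

Call the result $\hat h$. It is quadratic and has no positive quadratic term.

Setting $z_p=p$ for all $p$ gives $\hat h=h$. It remains to show that $\hat h\ge h$ for every $z$. We may assume $\Lambda>0$.

Case 1: All penalties vanish. Then $z_p\le p$ by induction on the degree, so $-\beta z_pz_q\ge-\beta pq$ for each term.

Case 2: Some penalty is nonzero, and hence at least $\Lambda$. Then $\hat h$ is at least the affine part of $h$, which is at least $h$.

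Thus $\min_z\hat h=h$, and substituting into (2) gives the quadratization. The polynomial $h$ has at most $2T$ nonlinear terms, and each new variable adds $O(1)$ more terms. □

The constant $\Lambda$ is large, but it does not weaken the relaxation.

**Corollary 3.3:** This quadratization and that of [1], run with the same variable order, have the same roof dual. The optimal solutions of their relaxations have the same projection onto $(x,y)$.

*Proof:* For a vector $\xi$ with entries in $[0,1]$, let $\xi^\theta$ be the binary vector marking the entries larger than $\theta$. All quadratic terms of $\hat h$ are negative, so its relaxation at $(x,y,z)$ equals

$$\int_0^1\hat h(x^\theta,y^\theta,z^\theta)\,d\theta\ \ge\ \int_0^1h(x^\theta,y^\theta)\,d\theta.$$

Equality holds when each $z_p$ is the minimum of the variables in $p$. The same argument applies to the reduction of $h$ by (1), where $z=x^S$ is a minimizer. Neither reduction of $h$ contains a term $x_iy_i$, so nothing merges with the positive terms of (2). After minimizing over $z$, the two relaxations are therefore the same function of $(x,y)$. □

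## 4 Worst Case Lower Bound

The *rank* $\rho(f)$ is the dimension over $\mathbb Q$ of the span of the coefficients $\alpha_S$ with $S\ne\emptyset$. Almost every $f$ supported on the cliques has rank $T-1$.

Call two nonempty members of $\mathcal F$ *near* if some clique meets both. Sets that intersect are near, and in particular every set is near itself.

**Theorem 4.1:** Suppose each nonempty member of $\mathcal F$ is near at most $\Delta$ members. Let $f$ be supported on the cliques and have rank $\rho$. Then every quadratization of $f$ has at least $\rho$ terms, and

$$n+\mathrm{aux}(f)\ \ge\ \frac2e\Big\lfloor\frac\rho\Delta\Big\rfloor\sqrt\Delta.\tag{3}$$

*Proof:* Let $g$ be a quadratization with $M$ variables in total, and choose a minimizer $z(x)$ for each $x$. The coordinates of $(x,z(x))$ are $M$ Boolean functions of $x$. Let $\mathcal V_r$ be the rational span of their products of length at most $r$, so that

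$$\dim\mathcal V_r\le\sum_{i\le r}\binom Mi.$$

*Step 1: $\mathcal V_2$ contains many polynomials supported on the cliques.* We have

$$\sum_S\alpha_Sx^S=\sum_\pi\gamma_\pi\,\pi(x),$$

where $\pi$ ranges over the products of length at most 2 and the $\gamma_\pi$ are the coefficients of $g$. Let $\eta$ be any $\mathbb Q$-linear map from the rational span of all these coefficients to $\mathbb Q$. Since $x^S$ and $\pi(x)$ take values in $\{0,1\}$, applying $\eta$ at each $x$ gives

$$\sum_S\eta(\alpha_S)x^S=\sum_\pi\eta(\gamma_\pi)\,\pi(x)\in\mathcal V_2.$$

As $\eta$ varies, the polynomials $\sum_{S\ne\emptyset}\eta(\alpha_S)x^S$ form a subspace $\mathcal U\subseteq\mathcal V_2$ of dimension $\rho$. Each depends linearly on the vector $(\eta(\gamma_\pi))_\pi$, so at least $\rho$ of the $\gamma_\pi$ are nonzero. This proves the first claim.

*Step 2: these polynomials have many independent products.* Order monomials by degree, breaking ties lexicographically. By Gaussian elimination, $\mathcal U$ has a basis with distinct leading monomials $x^{S_1},\dots,x^{S_\rho}$, where the $S_i$ are nonempty members of $\mathcal F$.

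Let $j=\lfloor\rho/\Delta\rfloor$, which we may assume is positive. Choose $j$ of the sets $S_i$, no two of them near. Picking them one at a time shows that the number of such collections is at least

$$\frac1{j!}\prod_{i=0}^{j-1}(\rho-i\Delta)\ \ge\ \frac1{j!}\prod_{i=0}^{j-1}(j-i)\Delta\ =\ \Delta^j.$$

For each collection, multiply the corresponding basis elements. The product lies in $\mathcal V_{2j}$. The chosen sets are disjoint, so as a formal polynomial the product has leading monomial $x^R$, where $R$ is their union. Applying $x_i^2=x_i$ lowers the degree of every monomial it changes. Hence $x^R$ is also the leading monomial of the multilinear form.

The union $R$ determines the collection. Indeed, if we join two elements of $R$ whenever they share a clique, the connected components are exactly the chosen sets. The products therefore have distinct leading monomials, and are linearly independent.

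*Step 3: compare dimensions.* We have shown that

$$\Delta^j\le\sum_{i\le2j}\binom Mi\le2^M.$$

Since $\Delta\ge2^d-1\ge4$, it follows that $M\ge2j$. The sum is then at most $(eM/2j)^{2j}$, and taking $2j$-th roots gives (3). □

**Corollary 4.2:** For every $d\ge3$ there are arbitrarily large energies of local completeness 1, with all maximal terms of degree $d$, whose quadratizations all have $\Omega(n+t/2^{d/2})$ variables in total and $\Omega(n+t)$ terms.

*Proof:* Take $N$ disjoint cliques, and give all members of $\mathcal F$ rationally independent coefficients. Then $\Delta=2^d-1$ and $\rho=t-1=N\Delta\ge n$. Apply theorem 4.1, noting that there are always at least $n$ variables. □

So theorem 3.2 cannot be improved using local completeness alone. When cliques overlap, $\Delta$ grows and (3) becomes smaller. We show next that on images a reduction can realize this entire decrease.

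## 5 Sliding Windows

Let the variables be $n$ pixels in $\mathbb Z^D$. Fix a set $K\subset\mathbb Z^D$ of size $d$, and let the cliques, or *windows*, be the $N$ translates of $K$ that fit in the image.

For a finite nonempty set of shifts $Q\subset\mathbb Z^D$, put $K^\circ=\{v:v+Q\subseteq K\}$. Call $Q$ *admissible* if

$$|K^\circ|\ge d/2+|Q-Q|,$$

where $Q-Q$ is the set of differences. Informally, a patch covering half the window can be moved by any shift in $Q$ without leaving the window.

**Theorem 5.1:** Let $Q$ be admissible, and put $B=n2^{d/2}/\sqrt{|Q|}$. Every $f$ supported on the windows has a quadratization with $O(B)$ new variables and at most $2T+O(B)$ terms. At most $n$ terms are non-submodular, and their total weight is $O(d^{2.6}\lVert f\rVert)$. The implied constants are absolute.

Our new variables will represent parities instead of products, so that two sets combine by symmetric difference, written $\triangle$. We create variables for all subsets of a patch, at every position of the patch. Each window contains $|Q|$ of these patches, and by using many of them it needs fewer variables of its own.

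### 5.1 Covering a window by shifted patches

Regard the subsets of $K$ as a vector space over $\mathbb F_2$. Let $r$ be the largest integer with $2^r\le\lceil|Q|/4\rceil$, and let $a=\lfloor(d-r)/2\rfloor$. Then $2^r>|Q|/8$, so

$$2^a=O\big(2^{d/2}/\sqrt{|Q|}\big).\tag{4}$$

**Lemma 5.2:** If $Q$ is admissible, there are a patch $P\subseteq K^\circ$ of size $a+1$ and a subspace $\mathcal X\subseteq2^K$ of dimension at most $a+1$ with the following property. Every $S\subseteq K$ equals $X\triangle A$ for some $X\in\mathcal X$, some $q\in Q$ and some $A\subseteq P+q$.

*Proof:* Pick $p\in K^\circ$. By admissibility there is a set $P_0\subseteq K^\circ\setminus(p+Q-Q)$ of size $a$. Let $P=P_0\cup\{p\}$. Call the pixels $p+q$, for $q\in Q$, *tags*. They are distinct, and none lies in $P_0+Q$.

We give each pixel $v\in K$ two labels. The first, $\psi(v)\in\mathbb F_2^a$, is zero on tags and is chosen independently and uniformly elsewhere. Call a shift $q$ *good* if the labels on $P_0+q$ form a basis of $\mathbb F_2^a$. Each shift is good with probability $\prod_{i=1}^a(1-2^{-i})>1/4$. We can therefore fix $\psi$ so that at least $\lceil|Q|/4\rceil\ge2^r$ shifts are good. Index $2^r$ distinct good shifts as $q_\sigma$, for $\sigma\in\mathbb F_2^r$.

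The second label is $\tau(p+q_\sigma)=\sigma$, with $\tau(v)=0$ for all other pixels. Extend both labels to subsets by summation. On the tags, $\tau$ is the syndrome map of a Hamming code. Let $\mathcal X$ be the kernel of $(\psi,\tau)$.

Consider any $(u,\sigma)\in\mathbb F_2^a\times\mathbb F_2^r$. Since $q_\sigma$ is good, some $A_0\subseteq P_0+q_\sigma$ has $\psi(A_0)=u$. It contains no tag, so $\tau(A_0)=0$. The set

$$A=A_0\cup\{p+q_\sigma\}\subseteq P+q_\sigma$$

then has labels $(u,\sigma)$. Thus $(\psi,\tau)$ is onto, and $\dim\mathcal X=d-a-r\le a+1$. Choosing $(u,\sigma)=(\psi(S),\tau(S))$ gives $S\triangle A\in\mathcal X$. □

The patch and the subspace depend only on $K$ and $Q$, so they are chosen once for all energies.

### 5.2 Parities with $n$ non-submodular terms

Consider a circuit of two-input XOR gates on $x_1,\dots,x_n$. A *wire* is an input, the output of a gate, or the constant 0. We write $[w]$ for the value of wire $w$ on input $x$.

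**Lemma 5.3:** Suppose the circuit has $G$ gates and depth $\delta$, and

$$f(x)=c_0+\sum_{j=1}^Jc_j(-1)^{[u_j]\oplus[v_j]}$$

for wires $u_j,v_j$. Then $f$ has a quadratization with $n+6G$ new variables and at most $2J+O(n+G)$ terms. At most $n$ terms are non-submodular, and their total weight is at most $8\cdot6^\delta\sum_{j\ge1}|c_j|$.

*Proof:* Represent each wire $w$ by two binary variables $w^0,w^1$. For the input $x_i$, the variable $w^1$ is $x_i$ itself and $w^0$ is new. For a gate both are new. For the constant wire we fix $w^0=1$ and $w^1=0$.

Fix $x$. The *correct* assignment has $w^{[w]}=1$ and $w^{1-[w]}=0$ for all $w$. In an arbitrary assignment, let $\varepsilon_w=w^{1-[w]}$ be the value of the variable that ought to be 0.

For $b\in\{0,1\}$ define $\Pi^b(u,v)=u^0v^b+u^1v^{1-b}$. In the correct assignment this is the indicator of $[u]\oplus[v]=b$. In every assignment,

$$\Pi^b(u,v)\le\begin{cases}1+\varepsilon_u\varepsilon_v\le1+\tfrac12(\varepsilon_u+\varepsilon_v)&\text{if }b=[u]\oplus[v],\\ \varepsilon_u+\varepsilon_v&\text{otherwise.}\end{cases}\tag{5}$$

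We use three kinds of terms.

*Inputs.* For an input wire let $\Phi_w=1-w^0-w^1+2w^0w^1$. If $x_i=1$ then $\Phi_w=w^0=\varepsilon_w$. If $x_i=0$ then $\Phi_w\ge0=\varepsilon_w$. In both cases

$$\Phi_w\ge\varepsilon_w.\tag{6a}$$

*Gates.* For a gate $w$ reading $u$ and $v$, let $\Phi_w=1+\sum_bw^b\big(1-2\Pi^b(u,v)\big)$. By (5), the summand with $b=[w]$ is at least $-1-(\varepsilon_u+\varepsilon_v)$. The other summand is at least $\varepsilon_w-2(\varepsilon_u+\varepsilon_v)$. Hence

$$\Phi_w\ge\varepsilon_w-3(\varepsilon_u+\varepsilon_v).\tag{6b}$$

*Outputs.* Let $\Psi_j=|c_j|\big(1-2\Pi^b(u_j,v_j)\big)$, where $b=1$ if $c_j>0$ and $b=0$ otherwise. By (5),

$$\Psi_j\ge c_j(-1)^{[u_j]\oplus[v_j]}-2|c_j|(\varepsilon_{u_j}+\varepsilon_{v_j}).\tag{6c}$$

All three inequalities are equalities in the correct assignment.

Working backwards through the circuit, give each nonconstant wire the weight

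$$\lambda_w=2\sum_{j\text{ using }w}|c_j|+3\sum_{w'\text{ reading }w}\lambda_{w'},$$

counting repeated uses with multiplicity. Put

$$g=c_0+\sum_j\Psi_j+\sum_w\lambda_w\Phi_w.$$

When we add the inequalities (6) with these weights, every $\varepsilon_w$ cancels, apart from that of the constant wire, which is 0. So $g\ge f(x)$, with equality in the correct assignment.

Each gate contributes four cubic terms, none of them positive. Reducing them by (1) brings the count to six variables per gate. The only positive quadratic terms are $2\lambda_ww^0w^1$ for the input wires.

Finally, for an input wire $w$, the weight $\lambda_w$ is the sum of $2|c_j|3^{\text{length}}$ over all $j$ and all paths from $w$ to $u_j$ or $v_j$. At most $2^\delta$ paths lead from the inputs to any given wire, and each has length at most $\delta$. This gives the bound on the total weight. □

### 5.3 The reduction

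*Proof of theorem 5.1:* Set aside the affine part of $f$, which can be added back at the end. Let $\chi_S=(-1)^{\sum_{i\in S}x_i}$. Since

$$x^S=2^{-|S|}\sum_{R\subseteq S}(-1)^{|R|}\chi_R,$$

we can write $f=\sum_{S\in\mathcal F}c_S\chi_S$ with $\sum_S|c_S|\le\lVert f\rVert$.

Take $P$ and $\mathcal X$ from lemma 5.2. Consider the copy of $\mathcal X$ in each window, and the power set of each translate of $P$ that fits in the image. These are at most $2n$ vector spaces, each of dimension at most $a+1$, and their members have at most $d$ pixels. By the lemma, every $S\in\mathcal F$ is the symmetric difference of two of their members.

We build a circuit for the parities of all these members. Write each space as a direct sum of two subspaces of dimension at most $\lceil(a+1)/2\rceil$. Compute the parity of each member of the two subspaces by a balanced tree with fewer than $d$ gates. Every other member then needs one more gate. Each space costs $O(2^a+d2^{a/2})$ gates.

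Because $|Q|\le d$, we have $a\ge(d-\log_2d-1)/2$, and so $d=O(2^{a/2})$. By (4), the whole circuit has $O(n2^a)=O(B)$ gates. Its depth $\delta$ is at most $\lceil\log_2d\rceil+1$, so $6^\delta=O(d^{2.6})$. Also $n\le B$. Lemma 5.3, with $J\le T$, completes the proof. □

### 5.4 Performance on square windows

**Theorem 5.4:** Fix $D$. Let $K=\{0,\dots,k-1\}^D$ with $d=k^D\ge3$, and let the image be a box with all sides at least $20k$.

(a) Every $f$ supported on the windows has a quadratization with $O(n2^{d/2}/\sqrt d)$ variables, $O(n2^d)$ terms, and at most $n$ non-submodular terms, of total weight $O(d^{2.6}\lVert f\rVert)$.

(b) If moreover $\rho(f)\ge N2^{d-2}$, as holds for almost every such $f$, then every quadratization has $\Omega(n2^{d/2}/\sqrt d)$ variables in total and $\Omega(n2^d)$ terms.

The constants depend only on $D$.

*Proof:* (a) If $k<8D$, take $Q=\{0\}$. Otherwise take $Q=\{0,\dots,\ell-1\}^D$ with $\ell=\lfloor k/(8D)\rfloor$, so that

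$$|K^\circ|\ge\Big(1-\frac1{8D}\Big)^Dd\ge\frac78d,\qquad|Q-Q|\le(2\ell)^D\le\frac d4.$$

In both cases $Q$ is admissible and $|Q|\ge d/(16D)^D$. Apply theorem 5.1, using $T\le n2^d$.

(b) Fix two opposite corners of $K$. A subset of a window that contains both corresponding corners lies in no other window. Hence $T-1\ge N2^{d-2}$, and the rank condition holds for almost every $f$.

If $S\subseteq K+u$ is near $S'\subseteq K+u'$, then some window meets both $K+u$ and $K+u'$. So $u$ and $u'$ differ by at most $2k-2$ in each coordinate, and $S$ is near at most

$$(4k-3)^D\,2^d\tag{7}$$

sets. We may therefore take $\Delta=4^Dd\,2^d$. The assumption on the image gives $N\ge(19/20)^Dn$ and $N\ge19^Dd\ge4^{D+1}d$. Thus

$$\frac\rho\Delta\ge\frac N{4^{D+1}d}\ge1,$$

and the floor in (3) loses at most a factor of 2. Theorem 4.1 gives $\Omega\big((n/d)\sqrt{d\,2^d}\big)$ variables and $\Omega(n2^d)$ terms. □

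Once $d$ exceeds a constant depending on $D$, the $n$ original variables are negligible. For the energies in (b) we then have

$$\mathrm{aux}(f)=\Theta\big(n2^{d/2}/\sqrt d\big).$$

By comparison, reducing each window's potential separately costs $\Omega(n2^{d/2})$ variables for almost all potentials [3].

## 6 Fusion Moves of High Rank

A fusion move [10] lets each pixel choose between a current image $I$ and a proposal $I'$. Under smoothness and nondegeneracy assumptions, Fix et al. show that for almost all real-valued pairs $(I,I')$ none of the coefficients supported on the cliques vanishes. Fusion energies form a family with only $2n$ parameters, so the bound for almost every $f$ does not automatically cover them. We show that they nevertheless have high rank.

Let $E:\mathbb R^n\to\mathbb R$ be the image energy, and fix $I$. For $z\in\mathbb R^S$, let $E_S(z)$ be the energy of the image equal to $z$ on $S$ and to $I$ elsewhere. The binary fusion energy has coefficients

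$$\alpha_S=\sum_{R\subseteq S}(-1)^{|S\setminus R|}E_R(I'_R).\tag{8}$$

Write $\partial_S$ for the mixed partial derivative taken once in each coordinate of $S$.

**Theorem 6.1:** Let $E$ be $d$ times continuously differentiable. Let $\mathcal S$ be a family of nonempty sets of at most $d$ pixels, such that $\partial_SE_S\ne0$ almost everywhere for each $S\in\mathcal S$. Then for almost every $I'$, the coefficients $\alpha_S$ with $S\in\mathcal S$ are linearly independent over $\mathbb Q$.

*Proof:* Fix rational numbers $\kappa_S$, not all zero, and let $F(I')=\sum_{S\in\mathcal S}\kappa_S\alpha_S$. Choose $S$ maximal under inclusion with $\kappa_S\ne0$. The operator $\partial_S$ annihilates $E_R(I'_R)$ unless $R\supseteq S$. By (8), $\partial_SF=\kappa_S\,\partial_SE_S$, which is nonzero almost everywhere.

The points where a $C^1$ function vanishes and its gradient does not form a hypersurface, which has measure 0. So each partial derivative of such a function vanishes almost everywhere on its zero set. Applying this $|S|$ times shows that $\partial_SF=0$ almost everywhere on $\{F=0\}$. That set therefore has measure 0. There are only countably many choices of $(\kappa_S)$, and the theorem follows. □

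The FoE energy [9], with filters $J_j$ and weights $\omega_j$, is a sum of unary data terms and the prior

$$\sum_{\text{windows }C}\ \sum_j\omega_j\log\Big(1+\tfrac12\langle J_j,I_C\rangle^2\Big).$$

**Corollary 6.2:** Take the image and windows of theorem 5.4. Suppose all $\omega_j>0$ and some filter has no zero entry. Then for every current image and almost every real-valued proposal, the FoE fusion energy $f$ satisfies

$$n+\mathrm{aux}(f)=\Theta\big(n2^{d/2}/\sqrt d\big).$$

*Proof:* Let $\mathcal S$ consist of the sets of at least two pixels that lie in exactly one window. As in theorem 5.4, $|\mathcal S|\ge N2^{d-2}$. Unary terms do not affect the coefficients of these sets, so we may take $E$ to be the prior. It suffices to check the hypothesis of theorem 6.1.

Say $J_1$ has no zero entry. Fix $S\in\mathcal S$, let $s=|S|$, and index the filters by the pixels of the window containing $S$. The response of filter $j$ on that window is an affine function $L_j(z)$ with coefficients $J_{j,v}$ for $v\in S$. Since $2+u^2=(u+\mathrm i\sqrt2)(u-\mathrm i\sqrt2)$,

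$$\partial_SE_S(z)=(-1)^{s-1}(s-1)!\sum_{j,\pm}\frac{\omega_j\prod_{v\in S}J_{j,v}}{\big(L_j(z)\pm\mathrm i\sqrt2\big)^s}.$$

Discard the summands with numerator 0, and consider the complex hyperplane $L_1+\mathrm i\sqrt2=0$. If a summand has its pole along this hyperplane, then $L_j\pm\mathrm i\sqrt2=\gamma(L_1+\mathrm i\sqrt2)$ for some $\gamma\ne0$. In that case $J_{j,v}=\gamma J_{1,v}$ on $S$. The factors $\gamma^s$ cancel, and the summand equals

$$\omega_j\,\frac{\prod_{v\in S}J_{1,v}}{\big(L_1(z)+\mathrm i\sqrt2\big)^s}.$$

There is at least one such summand, and they cannot cancel each other because the weights are positive. All other summands are finite at a general point of the hyperplane. So $\partial_SE_S$ is a nonzero rational function, and its real zeros have measure 0.

Theorem 6.1 now gives $\rho(f)\ge|\mathcal S|$ for almost every proposal, and theorem 5.4 applies. □

## 7 Concrete Sizes

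We have run no experiments, but the bounds are easy to evaluate. Consider $5\times5$ windows on a large image.

A subset of a window that touches all four of its sides lies in no other window, and at least $7/8$ of the $2^{25}$ subsets do so. Under the assumptions of corollary 6.2, almost every fusion move therefore has about $3\cdot10^7$ terms per pixel. The bound of [1] allows one new variable for each. The construction of theorem 3.2 uses at most $1+2\cdot2^{12}+2^{13}=16{,}385$ new variables per pixel, and has the same roof dual.

In the other direction, (3) and (7) give

$$n+\mathrm{aux}(f)\ \ge\ \frac2e\Big\lfloor\frac{7N}{8\cdot17^2}\Big\rfloor\cdot17\cdot2^{12.5}\ \approx\ 219N.$$

So every exact reduction needs more than 200 new variables per pixel. The same calculation for $7\times7$ windows gives more than 600,000.

These results have three limitations.

First, the exponential saving is in variables only. By theorem 4.1 the number of terms remains $\Omega(t)$ for these energies.

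Second, the lower bounds concern exact reductions with real coefficients. They do extend to all energies close enough to $f$, including rational ones. For each $M$ violating (3), the proof shows that $f$ lies outside the real span of the products of length at most 2, for each of the finitely many maps $z(\cdot)$, and this is an open condition. We give no estimate of the size of that neighborhood, and make no claim about approximate reductions or 8-bit images.

Third, the gain of $\sqrt d$ is asymptotic, and at the window sizes above the constants favor theorem 3.2. Corollary 3.3 also does not cover the parity construction. We do not know whether $O(n2^{d/2}/\sqrt d)$ variables can be achieved while keeping the non-submodular weight and the roof dual of [1].
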